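# A sharp threshold and asymptotically optimal soft classification for active modules in locally tree-like networks with a fixed degree pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In the active module problem, an unknown connected set of $k$ vertices in a network on $n$ vertices carries unusually small $p$-values. Soft classification asks for the posterior probability that each vertex lies in this set. The existing Markov chain method has no running time guarantee, and it does not tell us which signals allow the module to be found.

**Results:** We solve the problem asymptotically for connected, locally tree-like networks with a fixed degree pattern and no leaves, other than cycles. These include random regular graphs of degree at least three. The module is a uniformly random connected set of known size $\log n\ll k\ll n$. Its $p$-values have a fixed known density satisfying a moment condition. We find the limit law of the posterior probabilities and the exact threshold for recovering a positive fraction of the module. Above the threshold, for any fixed $\varepsilon>0$, a polynomial-time algorithm samples the posterior within expected Hamming transport distance $(\varepsilon+o(1))k$. It estimates the vertex probabilities with the same expected total error.

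**Conclusions:** In this model, whenever a positive fraction of the module can be recovered, it can be recovered efficiently. One nested family of connected modules approaches the optimal trade-off between true and false discoveries at all confidence levels.

**Keywords:** Active module, Soft classification, Phase transition, Posterior sampling, Branching process

## Background

An active module is a connected part of an interaction network whose genes respond to an experimental condition [1]. Early methods report one high-scoring subnetwork [1, 2]. Alexeev et al. [3] instead put a uniform prior on connected sets of a given size and ask for the posterior probability of each vertex. They estimate these probabilities by Markov chain Monte Carlo (MCMC), with convergence assessed experimentally. They also ask for a best ranking in which every prefix is connected, prove this problem NP-hard, and give a heuristic.

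Their work leaves three questions. How strong must the signal be for the posterior to locate the module? Can the posterior be computed efficiently? How much accuracy is lost by requiring connected, nested answers? The first question is of practical interest, since benchmarks have cast doubt on how much current methods gain from the edges of the network [4]. The second has a negative answer in the worst case, because even the prior cannot be sampled approximately unless RP = NP [5]. The efficient samplers of [5, 6] work in a subcritical regime, where the sampled sets are small.

The closest sharp thresholds concern a hidden path. Arias-Castro et al. [7] found the threshold for detecting a path from the root of a binary tree. Berger and Peres [8] treated general trees. On a $b$-ary tree, the critical relative entropy of the signal is $\log b$. Inference of the path is studied in [9]. For connected sets there are detection bounds [10, 11] and results on the bias of maximum likelihood [12]. Trees planted through the edges of a random graph are studied in [13, 14]. To our knowledge, neither the recovery threshold nor the limiting posterior was known for a uniformly random connected module.

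In this study we answer the three questions for locally tree-like networks with a fixed degree pattern. The main idea is that a small connected *skeleton* can be found from the data. Given this skeleton, the posterior is close to a distribution on a forest, which can be computed exactly.

Several ingredients come from elsewhere. We describe the module locally through Aldous's fringe subtrees [15]. Our threshold is the sign of a drift along a ray, as it is for parking on random trees [16, 17], where the drift also jumps to infinity at the transition. We also use the fractional moment method [18] and Marton's coupling [19].

### Formalization of the problem

**Definition 1** A network follows the *degree pattern* $(d_{ij})$ if its vertices are divided into finitely many nonempty classes, and every vertex of class $i$ has exactly $d_{ij}$ neighbours in class $j$.

Let $G$ have $n$ vertices. Write $B(v,r)$ for the ball of radius $r$ around $v$. The module $M$ is uniform among the $k$-sets that induce connected subgraphs. Given $M$, the weights $W_v\in[0,1]$ are independent, with density $f$ on $M$ and uniform density elsewhere. Put
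$$L_v=f(W_v),\qquad p_v=P(v\in M\mid W),$$
and let $\mathbf v$ be a uniformly random vertex of $M$. We let $n\to\infty$ and assume the following throughout.

* **(A1)** $G$ is connected and follows a fixed degree pattern. All degrees are at least 2, and the maximum degree $d$ is at least 3.
* **(A2)** For each fixed $r$, all but $o(n)$ of the balls $B(v,r)$ induce trees.
* **(A3)** $k/\log n\to\infty$ and $k/n\to0$.
* **(A4)** $f$ is fixed, and $\int_0^1(f^{1+s}+f^{-s})<\infty$ for some $s\in(0,1]$.

Conditions (A1) and (A2) hold for typical random regular graphs of degree at least 3. They also hold for typical random lifts [20] of any fixed connected network of minimum degree at least 3, however uneven its degrees. No expansion is assumed. Condition (A4) covers Gaussian mean shifts and the density $f(w)=aw^{a-1}$ of the distribution $\beta(a,1)$ used in [2, 3].

## Methods

### The critical branching process

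A directed edge from class $i$ to class $j$ has *type* $\alpha=(i,j)$. The non-backtracking walks that begin with such an edge form a rooted tree, the *cone* $\mathbb T_\alpha$. Its root is the head of that edge, and each vertex has the type of the edge by which it is entered. Let $\nu_{\alpha\alpha'}$ be the number of children of type $\alpha'$ of a vertex of type $\alpha$. Under (A1) the non-backtracking walk on $G$ is irreducible [21], so $\nu$ is irreducible.

A *root subtree* is a finite connected set containing the root. The generating functions of root subtrees by size satisfy
$$z_\alpha(x)=x\prod_{\alpha'}(1+z_{\alpha'}(x))^{\nu_{\alpha\alpha'}}.$$
This polynomial system is positive, proper, nonlinear, irreducible and aperiodic. By the Drmota–Lalley–Woods theorem [22, Section VII.6], the series have a common radius of convergence $\lambda$, and their $s$-th coefficients are asymptotic to $c_\alpha\lambda^{-s}s^{-3/2}$ with $c_\alpha>0$. In particular $z_\alpha=z_\alpha(\lambda)$ is finite. The equation for the smallest $z_\alpha$ gives $\lambda<1$.

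Grow a root subtree by accepting each child of an accepted vertex independently, a child of type $\alpha$ with probability $g_\alpha=z_\alpha/(1+z_\alpha)$. By induction, a root subtree $F$ of $\mathbb T_\alpha$ has probability
$$P_\alpha(F)=\lambda^{|F|}/z_\alpha. \tag{1}$$
The process is therefore almost surely finite and has infinite mean size. Hence its mean matrix $\mu_{\alpha\alpha'}=\nu_{\alpha\alpha'}g_{\alpha'}$ has spectral radius 1. Let $\sigma$ be the unique probability vector with $\sigma\mu=\sigma$.

Put $\mathrm{wt}(S)=\prod_{v\in S}\lambda L_v$. In a rooted tree, let $Z_u$ be the total weight of the finite subtrees with top vertex $u$. Then
$$Z_u=\lambda L_u\prod_{y\text{ child of }u}(1+Z_y). \tag{2}$$
Write $Z_\alpha$ for the value at the root of $\mathbb T_\alpha$, and $\mathbb E_0$ for expectation when all weights are uniform. Then $\mathbb E_0Z_\alpha=z_\alpha$.

**Definition 2** The density $f$ is *informative* if $\mathbb E_0[Z_\alpha\log Z_\alpha]=\infty$.

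By (2) and irreducibility, this does not depend on $\alpha$. For $d$-regular networks there is one type. With $b=d-1$, we then have $\lambda=(b-1)^{b-1}/b^b$, $z=1/(b-1)$ and $g=1/b$.

### The local model

The following model describes the network as seen from $\mathbf v$. Let $\alpha_0,\alpha_1,\dots$ be the stationary Markov chain with marginal $\sigma$ and
$$P(\alpha_{j+1}=\alpha\mid\alpha_j=\alpha')=\sigma_\alpha\mu_{\alpha\alpha'}/\sigma_{\alpha'}.$$
Build nested cones with roots $v_0,v_1,\dots$, where $v_j$ has type $\alpha_j$ and is a uniformly chosen child of $v_{j+1}$ of that type. The module contains this ray and grows from it by the acceptance rule above. Weights have density $f$ on the module and are uniform elsewhere.

Let $F_u$ be the part of the module consisting of $u$ and its descendants. For a root subtree $F$ of $\mathbb T_\alpha$ and a vertex $x$ in its generation $j$, multiplying the transition probabilities gives
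$$P\big((F_{v_j},v_0)=(F,x)\big)=\sigma_\alpha P_\alpha(F). \tag{3}$$

Write $Z_j=Z_{v_j}$. For $j\ge1$ we have $Z_j=A_j(1+Z_{j-1})$, where
$$A_j=\lambda L_{v_j}\prod_{y\text{ child of }v_j,\ y\ne v_{j-1}}(1+Z_y).$$
Define $\gamma=\mathbb E\log A_1$ and
$$\Pi=\prod_{j\ge0}\frac{Z_j}{1+Z_j}=\Big(1+\sum_{j\ge0}\frac1{Z_0A_1\cdots A_j}\Big)^{-1}. \tag{4}$$
The second equality follows by induction on the partial products.

**Lemma 1** *If $f$ is informative, then $\gamma=+\infty$ and $\Pi>0$ almost surely. Otherwise $\gamma\le0$ and $\Pi=0$ almost surely.*

*Proof* See Section S1 in Appendix. □

### Skeleton based method

For a nonempty connected set $K$, let $T_K$ be the forest in which each vertex outside $K$ has as its parent a neighbour closer to $K$. All ties are broken by vertex labels.

---

**Algorithm 1:** Posterior approximation from a skeleton

**Input:** $G$, $\lambda$, the values $L_v$, and parameters $J,r,\ell$.

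1. For each $v$, evaluate (2) on a breadth-first search tree of $B(v,r)$ rooted at $v$. Call the value at the root $Y_v$, and call $v$ a *seed* if $Y_v\ge e^{Jr}$. Choose a maximal set $\mathcal N$ of seeds at pairwise distances greater than $6r$.
2. For each $m\le|\mathcal N|$, find a tree containing at least $m$ points of $\mathcal N$, with at most twice the minimum possible number of edges. Among the trees found with at most $\ell$ vertices, let $K$ be one with the most points of $\mathcal N$. If there is none, let $K$ be a single vertex.
3. Evaluate (2) on $T_K$. For $u\notin K$, put $q_u=Z_u/(1+Z_u)$.
4. Let $\hat p_v$ be the product of $q_u$ over the vertices $u\notin K$ on the $T_K$-path from $v$ to $K$.
5. Open each $u\notin K$ independently with probability $q_u$. Let $S$ consist of $K$ and all vertices joined to it by open $T_K$-paths.

**Output:** the connected set $S$ and its marginals $\hat p_v$.

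---

Step 2 uses Garg's polynomial-time 2-approximation for the cheapest tree spanning a given number of vertices, with nonnegative edge costs [23]. As in [24], attach $n$ leaves to each point of $\mathcal N$ by edges of cost zero, and require $m(n+1)$ vertices. The algorithm thus uses polynomially many arithmetic operations, with an exponent independent of its parameters.

### Connectivity preserving ranking

The value $\hat p_v$ is 1 on $K$ and strictly decreases from parent to child in $T_K$. List $K$ in an order with connected prefixes, and then list the other vertices by decreasing $\hat p_v$. Every prefix is connected, so this ranking is connectivity preserving in the sense of [3]. For $0<x<1$, the set $M_x=\{v:\hat p_v>x\}$ is one of its prefixes.

## Results and discussion

### The posterior and the recovery threshold

**Theorem 1** *Under (A1)–(A4), $p_{\mathbf v}$ converges in distribution to $\Pi$. If $f$ is informative, the limit is almost surely positive. If $f$ is not informative, the limit is zero, and every estimator $\hat S$ with $\mathbb E|\hat S|=O(k)$ has $\mathbb E|\hat S\cap M|=o(k)$.*

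*Proof* See Section S6 in Appendix. □

**Proposition 1**

*(a) For every degree pattern as in (A1), there is $a_c\in(0,1)$ such that $\beta(a,1)$, $0<a\le1$, is informative exactly when $a<a_c$.*

*(b) For $d$-regular networks, with $b=d-1$, a density satisfying (A4) is informative if $\int f\log f\ge\log b$. It is not informative if $\int f^2\le d(1+1/b)^{-b}$, or if $\int f^{1+s}\le b^s/(2e)$ for some $s\in(0,1]$.*

*(c) For $d$-regular networks, $a_c=\Theta(1/\log d)$. For $d=3$, we have $0.37<a_c\le2/3$.*

*Proof* See Section S7 in Appendix. □

By (a) and (b), the relative entropy at $a_c$ on a regular network is strictly below the path threshold $\log b$ of [7, 8]. A random module can thus be found at a weaker signal than a path needs, although it has exponentially more possible shapes. The reason is that its side branches add evidence along the ray.

### Efficient posterior sampling

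Let $\mathcal W$ be the minimum of $\mathbb E[\,|M\triangle S|\mid W]$ over all couplings of the posterior with the law of the output $S$.

**Theorem 2** *Assume (A1)–(A4), and let $f$ be informative. For every $\varepsilon>0$ there are values of $J$, $r$ and $\ell/k$, depending only on $\varepsilon$, $f$ and the degree pattern, for which Algorithm 1 satisfies*
$$\mathbb E\sum_v|\hat p_v-p_v|\ \le\ \mathbb E\,\mathcal W\ \le\ (\varepsilon+o(1))\,k .$$

*Proof* See Sections S2–S5 in Appendix. □

The sum runs over all $n$ vertices, while the error is a small fraction of the module size.

### Optimality of nested connected modules

**Corollary 1** *In the setting of Theorem 2, for every $x\in(0,1)$ and every estimator $\hat S$, connected or not,*
$$\mathbb E\big[|M_x\cap M|-x|M_x|\big]\ge\mathbb E\big[|\hat S\cap M|-x|\hat S|\big]-(\varepsilon+o(1))k.$$
*If $P(\Pi=x)=0$, then as $n\to\infty$ and then $\varepsilon\to0$,*
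$$\frac{\mathbb E|M_x\cap M|}{k}\to P(\Pi>x),\qquad\frac{\mathbb E|M_x|}{k}\to\mathbb E[\Pi^{-1};\Pi>x].$$

*Proof* See Section S6 in Appendix. □

These formulas describe the optimal trade-off between power and the false discovery rate (FDR), taken as a ratio of expectations. The limiting FDR of $M_x$ is at most $1-x$. Its limiting power tends to 1 as $x\to0$. The power is positive for every $x<1$ by (4), since $Z_0$ is unbounded and is independent of the $A_j$ given $\alpha_0$. By contrast, because $k=o(n)$, any cutoff on the $p$-values alone with nonvanishing power has FDR tending to 1.

## Conclusion

Under (A1)–(A4), the single condition $\mathbb E_0[Z\log Z]=\infty$ decides whether a positive fraction of an active module can be recovered. When it holds, the posterior can be approximated in polynomial time, and connected nested answers cost asymptotically nothing.

The results are asymptotic, and the constants may be large. They do not cover networks with many short cycles, with leaves, or with independently drawn or unbounded degrees, and real interaction networks have some of these features. We do not bound the mixing time of the chain in [3].

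## Appendix

Constants $C,c>0$ depend only on $f$ and the degree pattern. Parameters such as $r,\rho,\eta$ stay fixed as $n\to\infty$, and $o(\cdot)$ terms may depend on them. We write $H$ for entropy and $h$ for the binary entropy function.

### S1

In this section we prove Lemma 1 and two estimates for cones.

**Lemma 2** *Let $X_j$ be the size of generation $j\ge1$ under $P_\alpha$. Then $\mathbb EX_j\le C$, $\mathbb EX_j^2\le Cj$, and $P_\alpha(X_j>0)<C_0/j$ for a constant $C_0$.*

*Proof* The matrix $\mu$ has a positive eigenvector with eigenvalue 1, so its powers are bounded. This gives the first bound. The second follows by summing over the generation of the last common ancestor of two vertices.

Let $u_{j,\alpha}=P_\alpha(X_j>0)$. Irreducibility and monotonicity in $j$ give $u_{j,\alpha}\ge cu_{j,\alpha'}$ for all types. A union bound over children gives $u_{j+1}\le\mu u_j$. For a type with at least two children, we may subtract the probability that two given children both have surviving lines. Thus $\bar u_j=\sigma\cdot u_j$ satisfies $\bar u_{j+1}\le\bar u_j-c\bar u_j^2$, and so $1/\bar u_{j+1}\ge1/\bar u_j+c$. □

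*Proof of Lemma 1* Plant a module with law $P_\alpha$ in $\mathbb T_\alpha$. By (1), the weights have density $Z_\alpha/z_\alpha$ with respect to uniform weights. A cone attached to the side of the ray is entered with probability $g_\alpha$, so its weights have density $(1+Z_\alpha)/(1+z_\alpha)$. Its contribution to $\gamma$ is therefore
$$\mathbb E_0[(1+Z_\alpha)\log(1+Z_\alpha)]/(1+z_\alpha).$$
Side cones occur with positive probability, and $\log L_v$ is integrable. Hence $\gamma=\infty$ if $f$ is informative, and $\gamma$ is finite otherwise.

Suppose $\gamma>0$. Since $Z_j\ge Z_0A_1\cdots A_j$, the ergodic theorem gives $P(\log Z_j\ge cj)\to1$ for some $c>0$. Let $P^+$ be the law of a cone whose type has law $\sigma$, with a module planted as above. By (3),
$$P(\log Z_j\ge cj)=\mathbb E^+[X_j;\log Z\ge cj]\le\big(Cj\,P^+(\log Z\ge cj)\big)^{1/2}.$$
Thus $\sum_jP^+(\log Z\ge cj)=\infty$, that is, $\mathbb E^+\log^+Z=\infty$. By the density formula, $f$ is informative. We have shown that either $\gamma=\infty$ or $\gamma\le0$.

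If $\gamma\le0$, observe the partial sums of $\log A_j$ at successive visits of $(\alpha_j)$ to one type. They form a random walk with integrable increments of nonpositive mean. Almost surely it does not tend to $+\infty$, so the series in (4) diverges and $\Pi=0$.

If $\gamma=\infty$, then $(\log Z_j)/j\to\infty$ almost surely, so $\Pi>0$. □

Put $\Pi_\rho=\prod_{j\ge\rho}Z_j/(1+Z_j)$. For informative $f$, the last step also gives
$$d^\rho(1-\Pi_\rho)\le d^\rho\sum_{j\ge\rho}Z_j^{-1}\to0\quad\text{almost surely as }\rho\to\infty. \tag{5}$$

**Lemma 3** *Let $f$ be informative. There are $\theta,\zeta>0$ such that $\mathbb E_0(Z'_\alpha)^\theta<\infty$ for all $\alpha$, where $Z'$ is defined like $Z$ with $\lambda e^\zeta$ in place of $\lambda$.*

*Proof* When $\nu_{\alpha\alpha'}>0$, let $A_{\alpha\alpha'}$ be the right side of (2) at the root of $\mathbb T_\alpha$, with the factor of one child of type $\alpha'$ removed. Put $\Gamma(\theta)_{\alpha\alpha'}=\nu_{\alpha\alpha'}\mathbb E_0A_{\alpha\alpha'}^\theta$. The matrix $\Gamma(1)$ has entries $z_\alpha\mu_{\alpha\alpha'}/z_{\alpha'}$, so its spectral radius is 1.

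The left derivatives of the entries at $\theta=1$ are $\nu_{\alpha\alpha'}\mathbb E_0[A_{\alpha\alpha'}\log A_{\alpha\alpha'}]>-\infty$, and at least one is $+\infty$. The Perron root of an irreducible matrix is monotone in the entries and has positive partial derivatives. Hence $\Gamma(\theta)$ has Perron root $\kappa<1$ for some $\theta\in(0,1)$. Let $\phi$ be a positive right eigenvector.

Let $Z'^{(t)}$ count only subtrees with at most $t$ generations, and put $D^{(t)}=(Z'^{(t)}-Z)_+$. Then $D^{(0)}=0$. Expanding (2) gives
$$D^{(t+1)}_u\le(e^\zeta-1)Z_u+e^\zeta\lambda L_u\sum_{I\ne\emptyset}\prod_{y\in I}D_y^{(t)}\prod_{y\notin I}(1+Z_y),$$
where $I$ runs over sets of children of $u$. Let $x_t$ be the vector with entries $\mathbb E_0(D_\alpha^{(t)})^\theta$. Use subadditivity of the $\theta$-th power and independence of different children. For $\zeta\le1$ and $\|x_t\|_\infty\le1$, we get, entrywise,
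$$x_{t+1}\le C(e^\zeta-1)^\theta+e^\zeta\Gamma(\theta)x_t+C\|x_t\|_\infty^2 .$$
Choose $\delta$ small and then $\zeta$ small. The inequality $x_t\le\delta\phi$ is then preserved for all $t$. Monotone convergence finishes the proof. □

### S2

In this section we show that the module converges to the local model.

A spanning tree of a connected set containing a vertex $o$ lifts to a root subtree of the tree of non-backtracking walks from $o$. Therefore
$$\sum_{S\text{ connected}}\lambda^{|S|}\le Cn,\qquad\#\{S\text{ connected}:|S|\le\ell\}\le Cn\lambda^{-\ell}. \tag{6}$$

**Lemma 4** *The number $N_k$ of connected $k$-sets satisfies $\lambda^kN_k\ge e^{-o(k)}$.*

*Proof* Fix a type $\alpha=(i,j)$. Under $P_\alpha$, the size lies in $[s,2s]$ with probability at least $cs^{-1/2}$. By Lemma 2, the height exceeds $s^{2/3}$ with probability $O(s^{-2/3})$. By (1) and the pigeonhole principle, there are arbitrarily large $s$ for which $\mathbb T_\alpha$ has at least $\lambda^{-s}s^{-2}$ root subtrees of size $s$ and height at most $r=\lceil s^{2/3}\rceil$. Fix such a large $s$.

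Let $\mathcal X$ be a maximal set of class-$j$ vertices at pairwise distances greater than $2r$. Every vertex is within distance $r$ of class $j$, and hence within $3r$ of $\mathcal X$. So $|\mathcal X|$ is of order $n$. Joining points of $\mathcal X$ at distance at most $7r$ gives a connected graph of bounded degree.

Put $m=\lfloor k/(s+7r)\rfloor=o(|\mathcal X|)$. Split a spanning tree of this graph into connected parts of sizes between $m$ and $O(m)$. By (A2), in some part all but $o(m)$ points have $r$-balls that induce trees. Take a connected subset of $m$ points of this part, and join them in $G$ using at most $7rm$ vertices.

At each of the $m-o(m)$ points whose ball is a tree, choose one of the subtrees above. These subtrees are disjoint. Together with the joining paths they form a connected set of size at most $k$, which we extend to a connected $k$-set. The choices are determined by the union of the subtrees, which omits at most $(7r/s+o(1))k$ vertices of the final set. Hence
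$$\log N_k\ge(m-o(m))\big(s\log(1/\lambda)-2\log s\big)-k\,h(7r/s+o(1)).$$
Divide by $k$, let $n\to\infty$, and then let $s\to\infty$. □

We define a spanning tree $\tau$ of $M$. Its root $o$ is the vertex of smallest label, and it counts as accepted. To *process* an accepted vertex, examine in label order all its outgoing edges except the one to its parent. We call these edges *slots*. A slot and its head are accepted if the head lies in $M$ and was not accepted before. Then process the accepted children recursively.

For $v\in M$, let $v_0=v,v_1,\dots$ be its ancestors in $\tau$. Let $F_v$ consist of $v$ and its descendants. For $v\ne o$ we view $F_v$ as a root subtree of a cone, ordering children of equal type by label.

Call $v$ *$R$-good* if $v_R$ exists, $B(v,R)$ induces a tree, and the path in this tree from $v$ to each vertex of $M\cap B(v,R)$ lies in $\tau$.

**Lemma 5** *For each root subtree $F$ of $\mathbb T_\alpha$, the fraction of $v\in M$ with $F_v=F$ tends in probability to $\sigma_\alpha P_\alpha(F)$. For $v_0=\mathbf v$ and fixed $j$, the law of $(F_{v_j},v_0)$ tends to (3) in total variation. For fixed $R$, the vertex $\mathbf v$ is $R$-good with probability $1-o(1)$.*

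Consequently $B(\mathbf v,R)$, with its module vertices, ancestors and weights, converges in total variation to the corresponding ball of the local model.

*Proof* For a fixed $o$, run a reference process on the tree of non-backtracking walks from $o$. It examines slots in the order above and accepts each slot of type $\alpha$ independently with probability $g_\alpha$. It produces each tree of size $k$ with probability at least $c\lambda^k$. The root and the lift of $\tau$ determine $M$. So an event that has probability $e^{-\Omega(k)}$ in the reference process, uniformly in $o$, holds for $\tau$ with probability at most
$$Cn\,e^{-\Omega(k)}/(\lambda^kN_k)=o(1).$$
Here we used Lemma 4 and (A3). We apply this transfer twice.

*Subtree frequencies.* In the reference process, let $I_i$ indicate that the $i$-th processed vertex has type $\alpha$. Let $I_i'$ indicate that, in addition, its subtree is $F$. The variable $I'_i-P_\alpha(F)I_i$ has mean zero given the first $i-1$ steps, and it is determined by the first $i+|F|-1$ steps. Apply Azuma's inequality to each residue class of $i\le k$ modulo $|F|$. After the transfer, the frequency of $F$ in $\tau$ is $P_\alpha(F)\varphi_\alpha+o(1)$ in probability, where $\varphi_\alpha$ is the frequency of type $\alpha$.

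Counting children in the same way gives $\varphi=\varphi\mu+o(1)$, so $\varphi\to\sigma$. This proves the first claim. The number of $v$ with $(F_{v_j},v)=(F,x)$ equals the number of vertices with subtree $F$. The probabilities (3) sum to 1, so the second claim follows.

*Short detours.* A *detour* is a non-backtracking walk with both ends in $M$, no interior vertex in $M$, and first edge not in $\tau$. We show by induction on $j$ that the number of detours of length $j$ is $o(k)$ in probability.

Call a slot *$j$-risky* if some non-backtracking walk of length $j$ in $G$ starts with it and ends at a previously accepted vertex. In the reference process we apply this definition after projecting to $G$. Whether a slot is risky is known before it is decided. By Azuma's inequality and the transfer, with probability $1-o(1)$ the tree $\tau$ satisfies
$$\#\{j\text{-risky slots}\}\le C\,\#\{\text{accepted }j\text{-risky slots}\}+o(k).$$

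In $\tau$, no 1-risky slot is accepted. Suppose a $j$-risky slot with head $u$ is accepted, where $j\ge2$. The rest of the walk leaves $u$ away from its parent and ends at a vertex accepted before $u$. It cannot lie in $\tau$, since it would then end at a descendant of $u$. So it contains a detour of length less than $j$, within distance $j$ of $u$. By induction and bounded degree, there are $o(k)$ such slots, and hence $o(k)$ slots that are $j$-risky.

Orient a detour of length $j$ so that its start was accepted no earlier than its end. Its first edge is then a $j$-risky slot. This completes the induction.

Finally, suppose $v_R$ exists but $v$ is not $R$-good. Then some non-backtracking walk of length at most $2R+1$ from $v$ to $M$ uses an edge outside $\tau$, and so contains a detour. This happens for only $o(k)$ vertices $v$. □

### S3

In this section we compare the posterior with the distribution on the forest $T_K$.

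For $0<\eta\le1/4$, an *$\eta$-skeleton* is a nonempty connected set $K=K(M,W)$ such that $|K|\le\eta k$ and, for some fixed $r$,
$$\limsup_{n\to\infty} P(\mathrm{dist}(\mathbf v,K)>r)\le\eta .$$
For such $K$, define $q_u$, $\hat p_v$ and $S$ by steps 3–5 of Algorithm 1. Let $M'$ consist of $K$ and all vertices whose $T_K$-path to $K$ lies in $M\cup K$.

**Lemma 6** *Let $K$ be an $\eta$-skeleton and fix $t\ge r$. With probability $1-o(1)$, either $\mathrm{dist}(\mathbf v,K)>r$, or both of the following hold for $v_0=\mathbf v$.*

1. *The $T_K$-path from $v_0$ is $v_0,\dots,v_j$ for some $j\le r$.*
2. *If $j\ge1$, every vertex in the component of $v_0$ in $B(v_0,t)\setminus\{v_j\}$ has as its $T_K$-parent its neighbour towards $v_j$.*

*Proof* Put $R=2t+r$. For an $(R+1)$-good vertex $v$ and $x\in B(v,R)$, let $x^+$ be the neighbour of $x$ towards $v_{R+1}$. We first show that, with probability $1-o(1)$, the vertex $v=\mathbf v$ satisfies
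$$x\in K\cap B(v,R)\ \Longrightarrow\ x^+\in K. \tag{7}$$

Given $\delta>0$, use Lemma 5 to choose $R_1>R$ such that $F_{v_R}\subseteq B(v,R_1)$ with probability at least $1-\delta-o(1)$. Let $R_2>R_1$. Discard the vertices $v$ for which this inclusion fails and those that are not $3R_2$-good. Discard also the boundedly many $v$ with $K\subseteq B(v,R_2)$.

Suppose (7) fails at $x$ for a remaining vertex $v$. Since $K$ is connected, it contains a path in $B(v,R_2)$ from $x$ to the sphere of radius $R_2$, avoiding $x^+$. This path stays on the same side of $v_{R+1}$ as $v$. On that side, the only module vertices in the ball are those of $F_{v_R}$. The last $R_2-R_1$ vertices of the path therefore lie in one branch containing no module vertex. By goodness, they all have the same unique nearest vertex $w$ in $M$, and $w\in B(v,R_1)$.

At most $|K|/(R_2-R_1)$ vertices $w$ can be the unique nearest module vertex of that many vertices of $K$. So (7) fails for at most $d^{R_1+1}k/(R_2-R_1)$ remaining vertices $v$. Let $n\to\infty$, then $R_2\to\infty$, then $\delta\to0$. This proves (7).

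Now assume (7) and $\mathrm{dist}(v,K)\le r$. Iterating $x\mapsto x^+$ shows that the nearest vertex of $K$ is the first ancestor $v_j$ in $K$. For $j\ge1$, it also shows that the component of $v$ in $B(v,R)\setminus\{v_j\}$ avoids $K$. Let $y$ be in this component, within distance $t$ of $v$. Then $\mathrm{dist}(y,v_j)\le t+r$, and every path of that length from $y$ stays in $B(v,R)$. Hence the path from $y$ to $v_j$ is its unique shortest path to $K$. □

Lemma 6 has two consequences. The first is
$$\mathbb E|M\setminus M'|\le(\eta+o(1))k. \tag{8}$$
For the second, let $v^{(\rho)}$ be the vertex reached from $v$ after $\rho$ steps along $T_K$, stopping at $K$. For fixed $\rho\ge0$ and $x<1$,
$$\liminf_{n\to\infty} P\big(\mathbf v\in M',\ \hat p_{\mathbf v^{(\rho)}}>x\big)\ge P(\Pi_\rho>x)-\eta. \tag{9}$$
Indeed, when items 1 and 2 hold, $\hat p_{\mathbf v^{(\rho)}}$ is at least $\prod_{\rho\le i<r}Z_i/(1+Z_i)$ with each $Z_i$ computed inside $B(\mathbf v,t)$. Apply Lemma 5, and then let $t\to\infty$ using monotone convergence.

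We also need a maximal inequality. Suppose that for every deterministic connected $K$ with $|K|\le\eta k$, a random variable $\Psi_K$ satisfies $\mathbb E[e^{\theta\Psi_K}\mid M]\le e^y$. Then (6) and Jensen's inequality give
$$\mathbb E\max_K\Psi_K\le\theta^{-1}\big(y+C\eta k+o(k)\big). \tag{10}$$

**Lemma 7** *Let $K$ be an $\eta$-skeleton. The coins of step 5 can be coupled with $M$, given $(W,K)$, as follows. Let $\Delta$ be the set of vertices $u\notin K$ with parent in $M'$ for which exactly one of "$u$ is open" and "$u\in M'$" holds. Then*
$$\mathbb E|\Delta|\le(C\eta^{1/4}+o(1))k.$$
*Given $(W,K,M',\Delta)$, the coins of the vertices whose parent is outside $M'$ remain independent, with probabilities $q_u$.*

*Proof* Let $\Xi$ be the total weight of all connected sets, and $\Xi_k$ that of the connected $k$-sets. The posterior probability of $M$ is $\mathrm{wt}(M)/\Xi_k$, and $W$ has density $\Xi_k/(\lambda^kN_k)$. By Jensen's inequality, (6) and Lemma 4,
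$$\mathbb E\log\frac{\Xi}{\Xi_k}\le\log\frac{\mathbb E_0\Xi}{\lambda^kN_k}\le o(k).$$

By (2), the law of $S$ is proportional to $\mathrm{wt}$ on the supersets of $K$ that are closed under taking parents. These sets are connected, and $M'$ is one of them. So this law gives $M'$ probability at least $\mathrm{wt}(M')/\Xi$.

Let $\mathcal D$ be the expected relative entropy of the law of $M'$ given $(W,K)$ with respect to the law of $S$. We have
$$\mathcal D\le-H(M'\mid W,K)+\mathbb E\log\frac{\Xi}{\mathrm{wt}(M')}$$
and
$$\mathbb E\log\frac{\Xi_k}{\mathrm{wt}(M)}=H(M\mid W)\le H(K)+H(M'\mid W,K)+H(M\mid M',K).$$
Combining the three displays,
$$\mathcal D\le H(K)+H(M\mid M',K)+\mathbb E\sum_{v\in K\cup(M\setminus M')}|\log\lambda L_v|+o(k).$$

We bound the terms in turn.

* By (6), $H(K)\le C\eta k+o(k)$.
* To describe $M$ given $(M',K)$, first specify $M\cap K$ and one vertex of $M$. Then explore $M$ from that vertex, recording for each newly met vertex outside $M'$ whether it lies in $M$. This is a binary string, padded to length $dk$, with at most $|M\setminus M'|$ ones. By (8), subadditivity of entropy and concavity of $h$, we get $H(M\mid M',K)\le\eta k+dk\,h(\eta/d)+o(k)$.
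* The sum over $K$ has expectation at most $C\eta k+o(k)$, by (A4) and (10).
* The sum over $M\setminus M'$ has expectation at most $C\sqrt\eta\,k+o(k)$, by (8) and the Cauchy–Schwarz inequality.

Thus $\mathcal D\le C\sqrt\eta\,k+o(k)$.

Order the vertices outside $K$ with parents first, and take independent uniform variables $U_u$. Open $u$ if $U_u\le q_u$. Put $u$ in $M'$ if $U_u<\tilde q_u$, where $\tilde q_u$ is the conditional probability of $u\in M'$ given $W$, $K$ and the earlier memberships. This probability is zero unless the parent of $u$ is in $M'$, which gives the independence claim. Finally, draw $M$ from its law given $(W,K,M')$.

By the chain rule, $\mathcal D$ is the expected sum of the Bernoulli relative entropies of $\tilde q_u$ with respect to $q_u$. The sum runs over the at most $2dk$ vertices with parent in $M'$. The inequalities of Pinsker and Cauchy–Schwarz give $\mathbb E|\Delta|\le\sqrt{dk\mathcal D}$. □

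### S4

In this section we show that the algorithm finds a skeleton.

Let $K_r$ consist of $o$ and all $v\in M$ for which $F_v$ has height at least $r$. This set is closed under taking parents in $\tau$, so it is connected. Every vertex of $M$ is within distance $r$ of it. By Lemmas 2 and 5, with probability $1-o(1)$,
$$r\le|K_r|\le C_0k/r. \tag{11}$$

**Lemma 8** *Let $f$ be informative. For each $\eta\in(0,1/4]$ there are $J$ and $r$ such that steps 1 and 2, with $\ell=6C_0k/r$, return an $\eta$-skeleton.*

*Proof* Fix $J>7\log d$, and take $r$ large in terms of $J$.

*Most module vertices are seeds.* Let $A_j^{(t)}$ be $A_j$ with the side cones cut to $t$ generations. Since $\gamma=\infty$, we can fix $t$ with $\mathbb E\log A_1^{(t)}>J$. In the local model,
$$Y_{v_0}\ge\lambda L_{v_0}A_1^{(t)}\cdots A_{r-t}^{(t)}.$$
By the ergodic theorem and Lemma 5, the probability that $\mathbf v$ is not a seed is at most $\delta_r+o(1)$, where $\delta_r\to0$ as $r\to\infty$.

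*A short tree contains few false seeds.* Call a vertex *far* if its distance from $M$ exceeds $r$. For a far vertex $v$ we have $\mathbb E[Y_v\mid M]\le C$. So, given $M$, it is a seed with probability at most $Ce^{-Jr}\le e^{-Jr/2}$. These events are independent for far vertices at pairwise distances greater than $6r$.

By (6), the probability that some connected set of size at most $\ell$ contains $m$ such separated far seeds is at most
$$Cn(2/\lambda)^\ell e^{-Jrm/2}.$$
This tends to zero for $m=\lceil C_1k/(Jr^2)\rceil$, where $C_1=24C_0\log(2/\lambda)$.

*A short tree contains all the other points of $\mathcal N$.* Let $\mathcal N_M$ be the set of points of $\mathcal N$ that are not far, and assume (11). Each of them is within distance $2r$ of $K_r$, so its ball of radius $3r$ contains at least $r$ vertices of $K_r$. These balls are disjoint, so $|\mathcal N_M|\le|K_r|/r$. Joining the points to $K_r$ gives a tree with at most $3|K_r|\le\ell/2$ vertices.

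It follows that the set $K$ from step 2 contains at least $|\mathcal N_M|$ points of $\mathcal N$. With probability $1-o(1)$, fewer than $m$ of them are far. So $K$ misses fewer than $m$ points of $\mathcal N_M$.

*The missed points account for little of the module.* By Lemma 2, the ball $B(v_0,12r)$ of the local model contains at most $Cr^2$ module vertices on average. By Lemma 5 and Markov's inequality, except with probability
$$\delta_r+Cd^{6r+1}e^{-Jr}+C/\sqrt J+o(1),$$
the vertex $v=\mathbf v$ has three properties:

* it is a seed;
* no far seed lies within distance $6r$ of it;
* $|M\cap B(v,12r)|\le\sqrt J\,r^2$.

By maximality of $\mathcal N$, such a vertex is within distance $6r$ of a point of $\mathcal N_M$. By the third property, each point of $\mathcal N_M$ is within distance $6r$ of at most $\sqrt Jr^2$ such vertices. So at most $m\sqrt Jr^2=C_1k/\sqrt J+O(1)$ of them are farther than $6r$ from $K$.

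Choose $J$ large and then $r$ large. This gives $\limsup P(\mathrm{dist}(\mathbf v,K)>6r)\le\eta$ and $\ell\le\eta k$. □

### S5

In this section we prove Theorem 2.

*Proof* We may assume $\varepsilon<1$. Put $\delta=\varepsilon/9$. Let $K$ be the $\eta$-skeleton of Lemma 8, where $\eta\le\delta$ is chosen last. Use the coupling of Lemma 7. Since $K$ is a function of $W$, this couples the posterior with the output of the algorithm.

*Vertices wrongly included.* Let $\partial$ be the set of vertices outside $M'$ with parent in $M'$. Then $|\partial|\le2dk$. The subtrees of $T_K$ rooted at the vertices of $\partial$ are disjoint and avoid $M'$. Each vertex of $S\setminus M'$ lies in the open cluster below a vertex of $\Delta\cap\partial$. By the independence in Lemma 7,
$$\mathbb E|S\setminus M'|\le\mathbb E\sum_{u\in\Delta\cap\partial}s_u,$$
where $s_u$ is the mean size of the cluster at $u$, given $W$ and given that $u$ is open.

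Take $\theta,\zeta$ from Lemma 3, and compute $Z'$ on $T_K$. For a child $y$ of $u$, the possibly empty open cluster $\mathcal C_y$ at $y$ satisfies
$$\mathbb E[e^{\zeta|\mathcal C_y|}\mid W]=(1+Z'_y)/(1+Z_y).$$
Jensen's inequality gives $\zeta s_u\le\zeta+\sum_y\log(1+Z'_y)$, the sum being over the children of $u$.

Let $W^-$ be obtained from $W$ by replacing the weights on $M$ with fresh uniform variables. Then $W^-$ is uniform and independent of $M$. Put $L^-_x=f(W^-_x)$ and
$$\Phi_u=\zeta+\sum_y\log(1+Z'_y(W^-)).$$
Replacing $L_x$ by $L^-_x$ changes $\log(1+Z'_y)$ by at most $|\log(L_x/L_x^-)|$, and only if $x$ is in the subtree of $y$. Hence, for any $\Lambda>0$,
$$\zeta\sum_{u\in\Delta\cap\partial}s_u\le\Lambda|\Delta|+\sum_{u\in\partial}(\Phi_u-\Lambda)_++\sum_{x\in M\setminus M'}|\log(L_x/L^-_x)|.$$

For fixed $M$ and deterministic $K$, the variables $\Phi_u$, $u\in\partial$, are independent. Each subtree of $T_K$ below a vertex outside $K$ lifts into a cone, so Lemma 3 gives $\mathbb Ee^{\theta\Phi_u}\le C$. Therefore $\mathbb Ee^{\theta(\Phi_u-\Lambda)_+}\le1+Ce^{-\theta\Lambda}$.

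Apply Lemma 7 to the first term, (10) to the second, and (8) with Cauchy–Schwarz to the third. We obtain
$$\mathbb E|S\setminus M'|\le C\big(\Lambda\eta^{1/4}+e^{-\theta\Lambda}+\sqrt\eta\big)k+o(k).$$
For large $\Lambda$ and then small $\eta$, this is at most $(\delta+o(1))k$. In particular, $\mathbb E|S|\le3k$ for large $n$.

*Vertices wrongly omitted.* By (5), choose $\rho$ with $P(\Pi_\rho>1-\delta d^{-\rho})\ge1-\delta$. Let $I=\{u:\hat p_u>1-\delta d^{-\rho}\}$. Since $\hat p_u\ge1/2$ on $I$,
$$\mathbb E|I\setminus S|\le\delta d^{-\rho}\,\mathbb E|I|\le2\delta d^{-\rho}\,\mathbb E|S|\le6\delta d^{-\rho}k.$$

By (9), on average all but $(\delta+\eta+o(1))k$ vertices $v\in M$ satisfy $v\in M'$ and $v^{(\rho)}\in I$. Suppose such a vertex is not in $S$. Then either one of the first $\rho$ vertices on its $T_K$-path lies in $\Delta$, or $v^{(\rho)}\in I\setminus S$. In each case, one vertex accounts for at most $d^\rho$ vertices $v$. Hence
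$$\mathbb E|M\setminus S|\le\big(7\delta+\eta+Cd^\rho\eta^{1/4}+o(1)\big)k.$$

Also $|S\setminus M|\le|S\setminus M'|+\eta k$. For small enough $\eta$, we get $\mathbb E|M\triangle S|\le(9\delta+o(1))k$. Finally, every coupling satisfies $\sum_v|p_v-\hat p_v|\le\mathbb E[\,|M\triangle S|\mid W]$. □

### S6

In this section we prove Theorem 1 and Corollary 1.

*Proof of Theorem 1* We first show, whether or not $f$ is informative, that
$$\limsup\mathbb Ep_{\mathbf v}\le\mathbb E\Pi. \tag{12}$$

Fix $\rho\ge1$ and a large $r>\rho$. Let $K=K_r$ if (11) holds, and $K=\{o\}$ otherwise. This is a $(C_0/r)$-skeleton that depends only on $M$. With probability $1-o(1)$, all of $M$ is within distance $r$ of $K$. So Lemma 6 gives $\mathbb E|M\setminus M'|=o(k)$.

Put $p_v^K=P(v\in M\mid W,K)$. By conditional Jensen,
$$k\,\mathbb Ep_{\mathbf v}=\mathbb E\sum_vp_v^2\le\mathbb E\sum_v(p^K_v)^2=k\,\mathbb Ep^K_{\mathbf v}.$$
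Let $\pi_v$ be the product of $q_u$ over those of the first $\rho$ vertices on the $T_K$-path from $v$ that are outside $K$. If $v\in M'$, then either all these vertices are open or one of them lies in $\Delta$. Taking expectations given $(W,K)$ and summing over $v$,
$$\mathbb E\sum_v(p_v^K-\pi_v)_+\le\mathbb E|M\setminus M'|+d^\rho\,\mathbb E|\Delta|.$$
Thus $\mathbb Ep_{\mathbf v}\le\mathbb E\pi_{\mathbf v}+Cd^\rho r^{-1/4}+o(1)$.

Let $v_0=\mathbf v$, and suppose $F_{v_{\rho-1}}$ has height less than $r$. Apply Lemma 5, and Lemma 6 with $t=2r$. Outside an event of probability $o(1)$, the $T_K$-subtree of $v_{\rho-1}$ agrees with its cone down to generation $r$. In this part it meets $M$ exactly in $F_{v_{\rho-1}}$, so generation $r$ has no module vertex.

Any deeper module vertex $x$ of this subtree therefore lies in $M\setminus M'$. The last vertex outside $M'$ on the path from $x$ to $K$ is then within distance $2r$ of $v_0$. So each $x\in M\setminus M'$ occurs in this way for at most $d^{2r+1}$ choices of $v_0$. With probability $1-o(1)$ there is no such $x$.

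Now condition on $M$ and $\mathbf v$. Complete the subtree to a full cone by adding vertices with independent uniform weights. This only increases the values $Z_{v_j}$, $j<\rho$. Lemma 5 therefore gives, with the right side taken in the local model,
$$\limsup\mathbb E\pi_{\mathbf v}\le\mathbb E\prod_{j<\rho}\frac{Z_j}{1+Z_j}+P(F_{v_{\rho-1}}\text{ has height at least }r).$$
Let $r\to\infty$ and then $\rho\to\infty$. This proves (12).

If $f$ is not informative, Lemma 1 and (12) give $\mathbb Ep_{\mathbf v}\to0$. For any estimator with $\mathbb E|\hat S|=O(k)$,
$$\mathbb E|\hat S\cap M|=\mathbb E\sum_{v\in\hat S}p_v\le\big(\mathbb E|\hat S|\cdot k\,\mathbb Ep_{\mathbf v}\big)^{1/2}=o(k).$$

If $f$ is informative, Theorem 2 gives $\mathbb E|p_{\mathbf v}-\hat p_{\mathbf v}|\le\varepsilon+o(1)$, using an $\eta$-skeleton with $\eta\le\varepsilon$. Combine this with (9) for $\rho=0$, and let $\varepsilon\to0$. Every subsequential limit law of $p_{\mathbf v}$ then stochastically dominates the law of $\Pi$. By (12) its mean is at most $\mathbb E\Pi$, so the two laws are equal. Positivity follows from Lemma 1. □

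*Proof of Corollary 1* For any estimator,
$$\mathbb E[|\hat S\cap M|-x|\hat S|]=\mathbb E\sum_{v\in\hat S}(p_v-x)\le\mathbb E\sum_v(p_v-x)_+.$$
The set $M_x$ loses $|p_v-x|$ only when $p_v$ and $\hat p_v$ are on different sides of $x$. This loss is at most $|p_v-\hat p_v|$, so Theorem 2 gives the first claim.

For bounded measurable $\psi$ we have $\mathbb E\sum_vp_v\psi(p_v)=k\,\mathbb E\psi(p_{\mathbf v})$. With Theorem 1, this gives both limits for the set $\{v:p_v>x\}$. For any $\delta>0$, that set differs from $M_x$ in at most
$$\#\{v:|p_v-x|\le\delta\}+\delta^{-1}\sum_v|p_v-\hat p_v|$$
vertices. Take expectations and divide by $k$. By the same identity and Theorem 2, the result vanishes as $n\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. □

### S7

In this section we prove Proposition 1.

*Proof* (a) The density $aw^{a-1}$ is nonincreasing, and its integral over $[0,x]$ is $x^a$. By majorization, the law of $L_v$ under a uniform weight increases in convex order as $a$ decreases. Each finite-depth truncation of $Z_\alpha$ is affine in each $L_v$. So $\mathbb E_0[(1+Z_\alpha)\log(1+Z_\alpha)]$ is nonincreasing in $a$, and the informative values form an initial interval.

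This interval is open. Indeed, by Lemma 1 it is the set where $\gamma=\sup_t\mathbb E\log A_1^{(t)}$ is positive, and each $\mathbb E\log A_1^{(t)}$ is continuous in $a$ by dominated convergence. It is nonempty, because
$$\gamma\ge\log\lambda+\int f\log f=\log\lambda+1/a-1+\log a.$$

It remains to show $a_c<1$. Run (2) from boundary values $z_\alpha$ at depth $t$, and divide by the mean. The resulting variables have mean 1 under $\mathbb E_0$ and satisfy
$$R^{(0)}=1,\qquad R^{(t+1)}_u=L_u\prod_y\big(1+g_y(R_y^{(t)}-1)\big), \tag{13}$$
where $g_y$ is the acceptance probability of the child $y$. They dominate the truncations of $Z_\alpha/z_\alpha$. So $f$ is not informative if some moment of order greater than 1 stays bounded in $t$.

With $\chi=\int f^2$, the variances evolve by $x_u\mapsto\chi\prod_y(1+g_y^2x_y)-1$. At $\chi=1$ this map fixes 0. Its derivative there is entrywise at most $(\max_\alpha g_\alpha)\mu$, which has spectral radius less than 1. As in Lemma 3, the variances stay bounded when $\chi$ is close to 1. For $\beta(a,1)$ with $a>1/2$, we have $\chi=a^2/(2a-1)$, which tends to 1 as $a\to1$.

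(b) In the regular case $b\lambda(1+z)^{b-1}=1$. Hence $bA_1$ is $L_{v_1}$ times $b-1$ factors $(1+Z_y)/(1+z)$, each the likelihood ratio of one side cone. Thus
$$\gamma=\int f\log f-\log b+(b-1)\,\mathbb E_0\Big[\frac{1+Z}{1+z}\log\frac{1+Z}{1+z}\Big].$$
The last term is positive when $f$ is not constant. Lemma 1 gives the first claim.

By (13), the second moments $m_t=\mathbb E_0(R^{(t)})^2$ satisfy
$$m_{t+1}=\chi\big(1+(m_t-1)/b^2\big)^b.$$
If $\chi\le d(1+1/b)^{-b}$, the bound $m_t\le d$ is preserved.

Now let $m_t=\mathbb E_0(R^{(t)})^{1+s}$. For $x\ge-1$ and $s\in(0,1]$ we have $(1+x)^{1+s}\le1+(1+s)x+|x|^{1+s}$. Also $\mathbb E_0|R^{(t)}-1|^{1+s}\le1+m_t\le2m_t$. Then (13) gives
$$m_{t+1}\le\exp(2b^{-s}m_t)\int f^{1+s}.$$
If $\int f^{1+s}\le b^s/(2e)$, then $m_0=1\le b^s/2$, and the bound $m_t\le b^s/2$ is preserved.

(c) The first condition in (b) gives $a_c\ge(1-o(1))/\log b$ as $b\to\infty$. For $s=a/2$ we have $\int f^{1+s}=a^{1+s}/(a-s+as)\le2$. The last condition in (b) then gives $a_c\le2\log(4e)/\log b$. For $d=3$, the value $a=0.37$ satisfies $1/a-1+\log a>\log2$, and the value $a=2/3$ gives $\chi=4/3=3(3/2)^{-2}$. □

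#### Abbreviations

FDR: false discovery rate; MCMC: Markov chain Monte Carlo
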